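# Inexact products in semidefinite least squares: matching cgSLS costs half of the digits or extra products

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The cgSLS algorithm of Dostál and Pospíšil solves a least-squares problem with a symmetric positive semidefinite matrix $A$ by minimizing the energy error on the Krylov spaces generated by $Ab$. We ask whether its errors can be matched when products with $A$ carry worst-case errors of relative size $\eta$, all other operations being exact. Let $\kappa$ bound the regular condition number. For each $C<\sqrt5/2$ there is $\gamma>0$ with the following property. If $i<N\le\gamma\sqrt\kappa$, then no algorithm with $N$ products, even a randomized one, can guarantee both a small null-space component and an energy error of at most $C$ times that of the exact $i$th cgSLS iterate plus $o(\sqrt\eta)$. For fixed $i$ and $\kappa$ and $\eta\to0$, the result is sharp. With $i+1$ products, one can attain the factor $\sqrt5/2$ with an additive term $O(\eta)$, or the factor $1$ with $O(\sqrt\eta)$. With $2\lceil\sqrt\kappa\rceil$ further products, one can attain the factor $1$ with $O(\eta)$.

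**KEYWORDS** Semidefinite least squares; conjugate gradients; inexact matrix–vector products; lower bounds

**AMS SUBJECT CLASSIFICATIONS** Primary: 65F10; Secondary: 65F20, 65Y20

## 1. Introduction

We consider the computation of

$$\hat x=A^\dagger b, \tag{1}$$

the least-squares solution of minimal norm of $Ax=b$, where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite (SPS) and $b$ need not belong to $\operatorname{Im}A$. We denote by $Q$ the orthogonal projector onto $\operatorname{Im}A$ and put $P=I-Q$ and $\|x\|_A^2=x^{\mathrm T}Ax$. The projectors are not available to the solver.

Dostál and Pospíšil [6] proposed for (1) a variant of the conjugate gradient (CG) method [9] called cgSLS. Using $i+1$ products with $A$, it finds

$$x^i=\arg\min_{x\in\mathcal K^i(A,Ab)}\|x-\hat x\|_A,\qquad \mathcal K^i(A,Ab)=\operatorname{Span}(Ab,\dots,A^ib). \tag{2}$$

They bounded the error $e^i=x^i-\hat x$ with the same asymptotic convergence factor as in the classical CG estimate. Their analysis assumes exact products. It is natural to hope that a careful implementation, or some other algorithm, preserves the error $\|e^i\|_A$ up to $O(\eta)$ when the products have accuracy $\eta$.

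Many Krylov space methods apply to (1); see Calvetti, Reichel, and Zhang [2], Fischer, Hanke, and Hochbruck [7], or Choi, Paige, and Saunders [4]. Inconsistency is known to endanger the stability of particular iterations. This was discussed by Hanke and Hochbruck [8] for Chebyshev-type methods, by Morikuni and Rozložník [11] for GMRES, and by Lim, Liu, and Roosta [10] for CG. Lower bounds that cover all algorithms were given by Nemirovsky and Yudin [12] in the deterministic case and by Dereziński, Epperly, and Meyer [5] in the randomized case. They count the exact products needed for a prescribed accuracy on a whole class of problems. Comparisons of the Lanczos method with the best Krylov approximation on each individual problem are due to Amsel *et al.* [1] and Chen and Persson [3], among others, and also assume exact arithmetic.

Here we show that the above hope fails for every algorithm. Let $\kappa$ bound the ratio of the extreme non-zero eigenvalues of $A$, and let $i+1$ be at most a small multiple of $\sqrt\kappa$. In the worst case, an algorithm whose output stays near $\operatorname{Im}A$ must accept at least one of the following:

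- an energy error that exceeds $\|e^i\|_A$ by a factor of nearly $\sqrt5/2\approx1.118$;
- an additional error of order $\sqrt\eta$, that is, the loss of half of the digits;
- a number of products of order $\sqrt\kappa$.

This is our main result, Theorem 3.1. Theorem 5.3 shows that, for fixed $i$ and $\kappa$, any one of the three concessions suffices. We also give an example of order three on which cgSLS loses half of the digits, while a modification with the same number of products per step does not.

## 2. Inexact products and indistinguishable problems

For $\kappa>1$, let $\mathcal C(\kappa)$ denote the class of problems (1), of any order, such that $\|b\|=1$ and the non-zero eigenvalues of $A$ lie in $[1/\kappa,1]$. An algorithm receives $b$ and the parameters $\kappa,\eta,i$. It chooses vectors $v$ adaptively, possibly at random, and for each of them obtains an *$\eta$-product*

$$Av+f,\qquad \|f\|\le\eta\|v\|. \tag{3}$$

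The errors $f$ are otherwise arbitrary. All other operations are exact and free. The symbols $x^i$ and $e^i$ always refer to the exact minimizer (2).

We shall construct two problems that cannot be told apart by $N$ such products and have no common good approximate solution. Fix $0\le C<\sqrt5/2$, integers $1\le i<N$, and $0<\varepsilon\le1/4$. For $\nu\in\{1,2\}$, put

$$\rho_0=1,\quad \rho_l=\sqrt{N/\varepsilon}\ \ (l\ge1),\qquad D_0=1,\quad D_l=\varepsilon/N\ \ (1\le l<N),\qquad D_N=\begin{cases}\varepsilon/N,&\nu=1,\\ 1,&\nu=2.\end{cases}$$

Define the symmetric matrix $B=B_\nu$ of order $N+1$ by

$$\xi^{\mathrm T}B\xi=\sum_{l=0}^N\frac{X_l(\xi)^2}{D_l},\qquad X_l(\xi)=\rho_l\xi_l-\rho_{l+1}\xi_{l+1},\qquad \xi_{N+1}=0. \tag{4}$$

The matrices $B_1$ and $B_2$ are positive definite and tridiagonal, with non-zero subdiagonal entries. They differ only in the last diagonal entry. The system $B\xi=g$ is equivalent to

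$$X_l(\xi)=D_l\sum_{j\le l}g_j/\rho_j,\qquad l=0,\dots,N. \tag{5}$$

Since $\rho_l\xi_l=\sum_{j\ge l}X_j(\xi)$, we get

$$(B^{-1})_{jl}=\frac{\Gamma_{\max(j,l)}}{\rho_j\rho_l},\qquad \Gamma_l=\sum_{j\ge l}D_j. \tag{6}$$

Here $\nu\le\Gamma_0\le\nu+\varepsilon$, and $\Gamma_l\le2$ for $l\ge1$. Hence $\operatorname{tr}B^{-1}\le2+3\varepsilon<3$. Together with (4), this places the spectrum of $B$ in $(1/3,\,4N^2/\varepsilon^2]$.

**Lemma 2.1:** *Let $u=(1,0,\dots,0)^{\mathrm T}$ and $|\sigma|\le\varepsilon$, and denote*

$$\zeta_\nu=B_\nu^{-2}u+\sigma B_\nu^{-1}u,\qquad \Delta_\nu=\min_{t\in\mathbb R}\|\zeta_\nu-tu\|_{B_\nu}.$$

*If $\varepsilon$ is small enough, depending only on $C$, then no vector $\xi$ satisfies*

$$\|\xi-\zeta_\nu\|_{B_\nu}\le C\Delta_\nu+\varepsilon \tag{7}$$

*for both $\nu=1$ and $\nu=2$.*

**Proof:** All implied constants in this proof are absolute. By (5) and (6),

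$$X_l(\zeta_\nu)=D_l\tau_l,\qquad \tau_l=\sigma+\sum_{j\le l}\Gamma_j/\rho_j^2,\qquad |\tau_l-\nu|\le4\varepsilon.$$

Subtracting $tu$ changes only $X_0$, so $\Delta_\nu^2=\sum_{l\ge1}D_l\tau_l^2$. Thus $\Delta_1=O(\sqrt\varepsilon)$ and $\Delta_2=2+O(\varepsilon)$.

If (7) holds for $\nu=1$, then (4) gives $X_0(\xi)=1+O(\sqrt\varepsilon)$ and $X_N(\xi)=O(\varepsilon)$. For $\nu=2$ we have $D_0=D_N=1$, and both $X_0(\zeta_2)$ and $X_N(\zeta_2)$ equal $2+O(\varepsilon)$. The first and last terms of (4) therefore yield

$$\|\xi-\zeta_2\|_{B_2}\ge\sqrt{1+4}-O(\sqrt\varepsilon).$$

For small $\varepsilon$, this exceeds $C\Delta_2+\varepsilon=2C+O(\varepsilon)$. ■

We fix such an $\varepsilon$ and attach $B_\nu$ weakly to a discrete Neumann problem. For $\delta>0$, define the symmetric matrix $J=J_\nu$ of order $m=i+N+1$ by

$$\|(v,\xi)\|_J^2=v^{\mathrm T}Hv+\|\xi+\delta v_iB^{-1}u\|_B^2,\qquad v^{\mathrm T}Hv=\frac{N^2}{\varepsilon}\sum_{j=1}^{i-1}(v_j-v_{j+1})^2, \tag{8}$$

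where $v\in\mathbb R^i$ and $H$ is symmetric. The second term equals $\xi^{\mathrm T}B\xi+2\delta v_i\xi_0+\delta^2\Gamma_0v_i^2$. Hence $J$ is SPS and tridiagonal with non-zero subdiagonal entries. The matrices $J_1$ and $J_2$ differ only in the last diagonal entry and, by at most $\delta^2$, in the $i$th diagonal entry.

**Lemma 2.2:** *Let the right-hand side be the first coordinate vector of $\mathbb R^m$, and let $\hat x_\nu$, $e^i_\nu$, and $P_\nu$ correspond to $J_\nu$. For all sufficiently small $\delta$, the non-zero eigenvalues of $J_\nu$ lie in $[1/3,\,5N^2/\varepsilon^2]$, and no vector $x$ satisfies*

$$\|x-\hat x_\nu\|_{J_\nu}\le C\|e^i_\nu\|_{J_\nu}+\frac{\varepsilon\delta}{3i},\qquad \|P_\nu x\|\le\frac{\varepsilon}{3i} \tag{9}$$

*for both $\nu=1$ and $\nu=2$.*

**Proof:** We omit the index $\nu$ and let $\delta\to0$. The kernel of $J$ is spanned by $h=(\mathbf 1,-\delta B^{-1}u)$, where $\mathbf 1$ is the vector of ones. The limit $H\oplus B$ of $J$ also has a one-dimensional kernel, so $J^\dagger\to H^\dagger\oplus B^{-1}$. The non-zero eigenvalues of $H$ are $(4N^2/\varepsilon)\sin^2(j\pi/2i)$, $1\le j<i$. They lie in $[1,\,4N^2/\varepsilon^2]$, which proves the first claim.

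Next we find $\hat x=(\hat v,\hat\xi)$. The vector $\hat v$ tends to the first column $\phi$ of $H^\dagger$. This column has zero mean and satisfies $\phi_j-\phi_{j+1}=(1-j/i)\varepsilon/N^2$. Hence $\sigma=-i\phi_i$ satisfies $|\sigma|\le\varepsilon$, and it does not depend on $\nu$. The second block row of $J\hat x=b-h/\|h\|^2$ reads

$$\delta\hat v_iu+B\hat\xi=\delta B^{-1}u/\|h\|^2.$$

Since $\|h\|^2\to i$, we get

$$\hat\xi=\frac\delta i\,\zeta+o(\delta). \tag{10}$$

To estimate $e^i$, observe that $\mathcal K^{i+1}(J,b)$ is spanned by the first $i+1$ coordinate vectors. By a dimension count, $\mathcal K^i(J,Jb)$ consists of those of its elements that are orthogonal to $h$. Let $t$ attain the minimum that defines $\Delta$, and put

$$\xi'=\hat\xi-\frac\delta i\,tu,\qquad \omega=\frac\delta i\,u^{\mathrm T}B^{-1}\xi'=O(\delta^2).$$

Both $\hat x$ and $(\omega\mathbf 1,\xi')$ are orthogonal to $h$, so their difference lies in $\mathcal K^i(J,Jb)$. By (8) and (10),

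$$\|e^i\|_J\le\|(\omega\mathbf 1,\xi')\|_J=\frac\delta i\,\Delta+o(\delta).$$

Now let $x=(v,\xi)$ satisfy (9). Then $\|x-\hat x\|\le\varepsilon/(3i)+O(\delta)$. Using (8) and $\|B^{-1}u\|_B=\sqrt{\Gamma_0}\le3/2$, we obtain

$$\|\xi-\hat\xi\|_B\le\|x-\hat x\|_J+\tfrac32\delta\|x-\hat x\|\le\frac\delta i\Big(C\Delta+\tfrac56\varepsilon\Big)+o(\delta),$$

uniformly in $x$. By (10), the vector $i\xi/\delta$ satisfies (7) when $\delta$ is small. Lemma 2.1 shows that this cannot happen for both values of $\nu$. ■

## 3. Lower bound for all algorithms

It remains to hide the last diagonal entry of $J_\nu$ from the algorithm. We use the standard rotation argument for tridiagonal problems; see [12] and, for randomized algorithms, Woodworth and Srebro [16].

**Theorem 3.1:** *For each $0\le C<\sqrt5/2$ there is $\gamma>0$ with the following property. Let $1\le i<N\le\gamma\sqrt\kappa$, and let $\eta>0$ be sufficiently small, depending on $C,i,N,\kappa$. For every randomized algorithm that uses at most $N$ $\eta$-products, there are a problem in $\mathcal C(\kappa)$ and a rule for choosing the errors in (3) such that, with probability at least $0.45$, the output $x$ satisfies*

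$$\|x-\hat x\|_A>C\|e^i\|_A+\frac{\gamma\kappa}{i}\sqrt\eta\qquad\text{or}\qquad \|Px\|>\frac{\gamma\kappa}{i}. \tag{11}$$

*The order of the problem is $O(N^2/\eta^2)$. For a deterministic algorithm, (11) holds on a problem of order $3N$.*

**Proof:** Take $\varepsilon$ from Lemma 2.1 and put

$$\gamma=\varepsilon/13,\qquad L=\kappa/3,\qquad \delta^2=L\eta/2.$$

For $U\in\mathbb R^{n\times m}$ with orthonormal columns $U_1,\dots,U_m$, let

$$A_\nu=L^{-1}UJ_\nu U^{\mathrm T},\qquad b=U_1.$$

Since $5N^2/\varepsilon^2\le L$, both problems belong to $\mathcal C(\kappa)$. Their solutions are $LU\hat x_\nu$, and their cgSLS errors have energy norms $\sqrt L\,\|e_\nu^i\|_{J_\nu}$. For any $x\in\mathbb R^n$, the vector $x'=U^{\mathrm T}x/L$ satisfies

$$\|x-LU\hat x_\nu\|_{A_\nu}=\sqrt L\,\|x'-\hat x_\nu\|_{J_\nu},\qquad \|Px\|\ge L\|P_\nu x'\|.$$

Because $9\sqrt2<13$, the vector $x'$ satisfies (9) whenever $x$ violates (11) for $A_\nu$. By Lemma 2.2, every $x$ therefore satisfies (11) for at least one $\nu$.

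Let $\Pi_k$ project $\mathbb R^m$ onto the first $k$ coordinates. Define a *reference run* of the algorithm by answering its $k$th query $v^k$ with

$$L^{-1}UJ_1\Pi_kU^{\mathrm T}v^k. \tag{12}$$

For $k\le N<m$ we have $\|(J_2-J_1)\Pi_k\|\le\delta^2$. Hence (12) is an $\eta$-product for both $A_1$ and $A_2$ provided that

$$\|(I-\Pi_k)U^{\mathrm T}v^k\|\le\tfrac12\eta\|v^k\|. \tag{13}$$

For the problem with $A_\nu$, our rule returns (12) if it satisfies (3), and the exact product otherwise. If (13) holds throughout the reference run, the algorithm produces the same output for both problems.

Since $J_1$ is tridiagonal, (12) involves only $v^k$ and $U_1,\dots,U_{k+1}$. By induction, $v^k$ in the reference run depends only on $U_1,\dots,U_k$ and the random choices of the algorithm. Choose $U$ uniformly at random. Conditionally on these data, each later column is uniform on the unit sphere of a space of dimension $n-k$. The expected square of the left-hand side of (13) is thus at most $m\|v^k\|^2/(n-k)$.

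If $n\ge m+40Nm/\eta^2$, Markov's inequality shows that (13) holds for all $k$ with probability at least $0.9$. Therefore (11) has probability at least $0.45$ for one $\nu$ and, by averaging, for one fixed $U$.

For a deterministic algorithm, choose each $U_{k+1}$ orthogonal to the previous columns and to the queries among $v^1,\dots,v^{\min(k,N)}$. This is possible for $n=3N\ge m+N$, and the left-hand side of (13) then vanishes. ■

The second alternative in (11) means a Euclidean error that does not tend to zero with $\eta$. Notice also that $\|Qb\|^2\to1-1/i$ in the construction. For $i\ge2$, neither component of the right-hand side degenerates.

## 4. Modified cgSLS algorithm

To show that Theorem 3.1 is sharp, we keep the idea of [6] to run CG on $Ay=Ab$, whose iterates $y^j$ approximate $Qb$. We replace $b$ by $y^j$ in the energy function and minimize $\frac12z^{\mathrm T}Az-(y^j)^{\mathrm T}z$ on $\mathcal K^j(A,Ab)$. The minimizer $z^j$ is not new. It is the Lanczos approximation for $A^2z=Ab$, considered for non-singular matrices by van der Vorst [15]. The implementation that we analyse is in Table 1. Each step requires one product with $A$ and two scalar products.

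**Table 1.** Modified cgSLS algorithm.

| | Given $A$, $b$, and a tolerance $\mathit{tol}\ge0$. |
|---|---|
| Step 0. | {*Initialization.*} $j=0$, $r^0=p^0=Ab$, $y^0=z^0=w^0=0$, $s_0=1$, $t_0=0$ |
| | **while** $\lVert r^j\rVert>\mathit{tol}$ |
| Step 1. | {*CG step for $Ay=Ab$.*} $q^j=Ap^j$, $\ \alpha_j=\lVert r^j\rVert^2/(p^j)^{\mathrm T}q^j$ |
| | $y^{j+1}=y^j+\alpha_jp^j$, $\ r^{j+1}=r^j-\alpha_jq^j$ |
| | $\beta_j=\lVert r^{j+1}\rVert^2/\lVert r^j\rVert^2$, $\ p^{j+1}=r^{j+1}+\beta_jp^j$ |
| Step 2. | {*Least-squares iterate.*} $t_{j+1}=t_j+\alpha_js_j$, $\ z^{j+1}=z^j+\alpha_j(w^j+t_{j+1}p^j)$ |
| Step 3. | {*Auxiliary quantities.*} $w^{j+1}=\beta_j(w^j+\alpha_js_jp^j)$, $\ s_{j+1}=1+\beta_js_j$, $\ j=j+1$ |
| | **end while**; return $z^j$ |

For the executed steps, denote

$$D_j=\alpha_j\|r^j\|^2,\qquad S_j=\sum_{l\le j}\|r^l\|^{-2},\qquad \tau_{lk}=\sum_{j<k}D_jS_{\min(l,j)}\quad(l<k).$$

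The following identities do not require accurate products.

**Lemma 4.1:** *Let $k$ steps be executed without division by zero, with arbitrary vectors $r^0=p^0$ and $q^j$ in place of the products. Then, for $j<k$,*

$$(r^{j+1})^{\mathrm T}p^j=0,\qquad (r^j)^{\mathrm T}p^j=\|r^j\|^2,\qquad p^j=\sum_{l\le j}\frac{\|r^j\|^2}{\|r^l\|^2}r^l,\qquad s_j=\|r^j\|^2S_j=\frac{\|p^j\|^2}{\|r^j\|^2}. \tag{14}$$

*Moreover,*

$$t_k=\sum_{l<k}D_lS_l,\qquad w^k=\|r^k\|^2\sum_{l<k}S_l\alpha_lp^l,\qquad z^k=\sum_{l<k}\tau_{lk}\alpha_lp^l, \tag{15}$$

$$\sum_{l<k}\tau_{lk}\alpha_lq^l=y^k-t_kr^k. \tag{16}$$

**Proof:** The second identity in (14) implies the first by the choice of $\alpha_j$, and the first implies the second for $j+1$. The rest of (14) and (15) follows by induction. For $z^k$, use $\tau_{k,k+1}=t_{k+1}$ and $\tau_{l,k+1}-\tau_{lk}=D_kS_l$ for $l<k$.

To get (16), substitute $\alpha_lq^l=r^l-r^{l+1}$ and sum by parts. The left-hand side becomes

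$$\sum_{l<k}\frac{r^l}{\|r^l\|^2}\sum_{j=l}^{k-1}D_j-t_kr^k=\sum_{j<k}\alpha_jp^j-t_kr^k.\qquad ■$$

We also need an auxiliary comparison in exact arithmetic, of the type studied in [1,3].

**Lemma 4.2:** *With exact products and $\mathit{tol}=0$, the algorithm stops after a finite number $d$ of steps with $z^d=x^d=\hat x$. For $i<d$,*

$$x^i=\sum_{l<i}\tau_{ld}\alpha_lp^l,\qquad \|z^i-\hat x\|_A\le\frac{\sqrt5}{2}\|e^i\|_A. \tag{17}$$

**Proof:** Step 1 is CG on $\operatorname{Im}A$, so it ends with $r^d=0$ and $y^d=Qb$. By (16), $Az^d=Qb$, and hence $z^d=\hat x$. The vectors $\alpha_lp^l$, $l<i$, form a conjugate basis of $\mathcal K^i(A,Ab)$ with $\|\alpha_lp^l\|_A^2=D_l$. This gives the formula for $x^i$.

Put $\Gamma=\sum_{l=i}^{d-1}D_l$. Then $\tau_{ld}-\tau_{li}=\Gamma S_l$ for $l<i$, and $\tau_{ld}\ge t_i+\Gamma S_i$ for $l\ge i$. Therefore

$$\|z^i-x^i\|_A^2=\Gamma^2\sum_{l<i}D_lS_l^2\le\Gamma^2S_it_i\le\tfrac14\Gamma(t_i+\Gamma S_i)^2\le\tfrac14\|e^i\|_A^2.$$

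The vectors $z^i-x^i$ and $e^i$ are conjugate, so (17) follows. ■

The proof explains the square root in Theorem 3.1. To pass from $z^i$ to $x^i$, one needs the number $\Gamma=b^{\mathrm T}Ab-\sum_{l<i}D_l$. It is the *square* of the error $\|y^i-Qb\|_A$, but an $\eta$-product determines $b^{\mathrm T}Ab$ only to within $\eta$.

## 5. Convergence and error bounds

We now assume that the problem belongs to $\mathcal C(\kappa)$ and that Table 1 uses $\eta$-products. Thus $\|r^0-Ab\|\le\eta$ and $q^j=Ap^j+f^j$ with $\|f^j\|\le\eta\|p^j\|$. Put

$$\vartheta=1-\frac1{4\kappa},\qquad K_1=47\kappa^{5/2},\qquad K_0=16\kappa^2K_1.$$

As in the analyses of Paige [13] and Strakoš and Tichý [14], we use orthogonality relations only between neighbouring steps. In the next two statements and their proofs, implied constants depend only on $\kappa$.

**Lemma 5.1:** *There is $\eta_0(\kappa)>0$ such that, if $0\le\eta\le\eta_0$ and $\mathit{tol}\ge K_0\eta$, then every step $j$ entered by the algorithm is well defined and satisfies*

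$$\|r^j\|^2\le2\kappa\vartheta^{j-l}\|r^l\|^2\quad(l\le j),\qquad 1\le s_j\le8\kappa^2, \tag{18}$$

$$\|Pp^j\|\le\tfrac12K_0\eta,\qquad (p^j)^{\mathrm T}q^j\ge\frac{\|p^j\|^2}{2\kappa},\qquad 0<\alpha_js_j\le2\kappa. \tag{19}$$

**Proof:** Let $\eta_0\le1/(4\kappa)$ and $E_l=(r^l)^{\mathrm T}A^\dagger r^l$. Suppose that step $j$ is entered, that the earlier steps satisfy (18) and (19), and that

$$\|Pr^l\|\le K_1\eta\quad(l\le j),\qquad E_{l+1}\le\vartheta E_l\quad(l<j). \tag{20}$$

This is true for $j=0$. We prove (18) and (19) and then extend (20) by one step.

For $l\le j$ we have $\|r^l\|>K_0\eta$. Hence $\|Pr^l\|\le\|r^l\|/16$ and $\frac12\|r^l\|^2\le E_l\le\kappa\|r^l\|^2$. Together with (14) and (20), this gives (18) and

$$\|Pp^j\|\le s_jK_1\eta\le\tfrac12K_0\eta\le\tfrac12\|r^j\|\le\tfrac12\|p^j\|.$$

Thus $(p^j)^{\mathrm T}q^j\ge(3/(4\kappa)-\eta)\|p^j\|^2$, which proves (19).

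Since $\alpha_l\|p^l\|\le2\kappa\|r^l\|$, $\|r^0\|\le2$, and $1-\sqrt\vartheta\ge1/(8\kappa)$, we get

$$\|Pr^{j+1}\|\le\eta+\eta\sum_{l\le j}\alpha_l\|p^l\|\le(1+32\sqrt2\,\kappa^{5/2})\eta\le K_1\eta.$$

Next we bound $\alpha_j$ from below. Let $c_l=(p^{l+1})^{\mathrm T}q^l$. From (14) and $\alpha_lq^l=r^l-r^{l+1}$, we obtain $\alpha_lc_l=(r^{l+1})^{\mathrm T}r^l$. In particular, $c_0=0$. For $l\ge1$, substituting $r^l=p^l-\beta_{l-1}p^{l-1}$ and using (14) again gives $c_l=\beta_{l-1}(q^l)^{\mathrm T}p^{l-1}$. By the symmetry of $A$ and (18),

$$\frac{|c_l|}{\|r^l\|^2}\le\frac{|c_{l-1}|+2\eta\|p^l\|\|p^{l-1}\|}{\|r^{l-1}\|^2}\le\frac{|c_{l-1}|}{\|r^{l-1}\|^2}+O(\eta),\qquad 1\le l\le j.$$

For $j\ge1$, it follows that $\beta_{j-1}|(p^j)^{\mathrm T}Ap^{j-1}|=O(j\eta)\|r^j\|^2$. Moreover,

$$\|r^j\|^2\ge(r^j)^{\mathrm T}Ar^j\ge(p^j)^{\mathrm T}Ap^j-2\beta_{j-1}(p^j)^{\mathrm T}Ap^{j-1}.$$

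Consequently $(p^j)^{\mathrm T}q^j\le(1+O((j+1)\eta))\|r^j\|^2$, and this also holds for $j=0$. Since $K_0\eta<\|r^j\|=O(\vartheta^{j/2})$, the product $(j+1)\eta$ is small, uniformly in $j$, when $\eta_0$ is small. Hence $\alpha_j\ge1/2$.

Finally, $(r^j)^{\mathrm T}Qp^j=\|r^j\|^2-(Pr^j)^{\mathrm T}Pp^j\ge\frac{31}{32}\|r^j\|^2$. For small $\eta_0$,

$$\begin{aligned}E_j-E_{j+1}&=2\alpha_j(r^j)^{\mathrm T}A^\dagger q^j-\alpha_j^2(q^j)^{\mathrm T}A^\dagger q^j\\&\ge\alpha_j\|r^j\|^2\Big(\tfrac{31}{16}-1-O(\eta)\Big)\ge\tfrac14\|r^j\|^2\ge\frac{E_j}{4\kappa}.\end{aligned}$$

This completes the induction. ■

**Proposition 5.2:** *Under the assumptions of Lemma 5.1, the iterate after $k$ steps satisfies*

$$\|z^k-\hat x\|=O\big((k+1)\|r^k\|+(k+1)^2\eta\big). \tag{21}$$

*If $\eta>0$ and $\mathit{tol}=K_0\eta$, the algorithm stops after $O(\log(1/\eta))$ steps with the error $O(\eta\log^2(1/\eta))$.*

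**Proof:** By (18) and (19),

$$\tau_{lk}=\sum_{h\le l}\ \sum_{j=h}^{k-1}\alpha_j\frac{\|r^j\|^2}{\|r^h\|^2}=O(l+1),\qquad t_k\le2\kappa k,\qquad \alpha_l\|f^l\|=O(\vartheta^{l/2}\eta). \tag{22}$$

Hence $Ay^k=Ab-r^k+O(\eta)$ and, by (15) and (16), $Az^k=y^k-t_kr^k+O(\eta)$. Thus

$$Qz^k=\hat x-(A^\dagger)^2r^k-t_kA^\dagger r^k+O(\eta).$$

Also $\|Pz^k\|=O(k^2\eta)$ by (15), (19), and (22). This proves (21). The bound on the number of steps follows from (18). ■

We can now show that each concession listed in the introduction is sufficient.

**Theorem 5.3:** *Fix $\kappa>1$ and $i\ge1$. There are $K,\eta_1>0$, depending only on $\kappa$ and $i$, and three deterministic algorithms with the following guarantees for all $0<\eta\le\eta_1$, all problems in $\mathcal C(\kappa)$, and all errors allowed by (3).*

(i) *With at most $i+1$ products,*

$$\|x-\hat x\|_A\le\tfrac{\sqrt5}{2}\|e^i\|_A+K\eta,\qquad \|Px\|\le K\eta.$$

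(ii) *With at most $i+1$ products,*

$$\|x-\hat x\|_A\le\|e^i\|_A+K\sqrt\eta,\qquad \|Px\|\le K\sqrt\eta.$$

(iii) *With at most $i+1+2\lceil\sqrt\kappa\rceil$ products,*

$$\|x-\hat x\|_A\le\|e^i\|_A+K\eta,\qquad \|Px\|\le K\eta.$$

**Proof:** Implied constants may now depend on $i$ as well. Run Table 1 for at most $i$ steps with $\mathit{tol}\ge K_0\eta$, and mark the computed quantities by a tilde. Unmarked quantities belong to the exact run with zero tolerance, continued after its termination with $\alpha_j=\beta_j=0$. By Lemma 5.1, the scalars $\alpha_j,\beta_j,s_j,t_j$ of both runs are bounded.

We first show by induction that

$$\tilde r^j-r^j,\quad \tilde p^j-p^j,\quad \tilde w^j-w^j,\quad \tilde z^j-z^j\quad\text{are } O(\eta). \tag{23}$$

This is clear for $j=0$. Suppose that step $j$ is executed, and put $R=\|\tilde r^j\|>K_0\eta$. By (14), (15), (18), and (19), the vectors $\tilde r^j,\tilde p^j,\tilde q^j,\tilde w^j$ are $O(R)$. Their exact counterparts differ from them by $O(\eta)$ and so are $O(R)$ too. Since $\|r^j\|^2=\alpha_j(p^j)^{\mathrm T}q^j$,

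$$\tilde\alpha_j-\alpha_j=\frac{R^2-\|r^j\|^2-\alpha_j\big((\tilde p^j)^{\mathrm T}\tilde q^j-(p^j)^{\mathrm T}q^j\big)}{(\tilde p^j)^{\mathrm T}\tilde q^j}=O(\eta/R). \tag{24}$$

Thus $\tilde r^{j+1}-r^{j+1}=O(\eta)$. The same argument applied to $\|r^{j+1}\|^2=\beta_j\|r^j\|^2$ gives $\tilde\beta_j-\beta_j=O(\eta/R)$.

The errors $O(\eta/\|\tilde r^l\|)$ of the earlier coefficients are also $O(\eta/R)$ by (18). So are the errors of $s_j$ and $t_{j+1}$, which are polynomials in these coefficients. Each update in (23) therefore adds or combines vectors of size $O(R)$ and error $O(\eta)$, with bounded coefficients of error $O(\eta/R)$. This proves (23) for $j+1$.

(i) Take $\mathit{tol}=K_0\eta$ and return the last iterate $\tilde z$. If $i$ steps are executed, apply (23) and Lemma 4.2, noting that $Pz^i=0$. Otherwise (21) gives $\|\tilde z-\hat x\|=O(\eta)$.

(ii) Take $\mathit{tol}=\sqrt\eta$. Starting from $\tilde x^0=0$, also compute

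$$\tilde x^{j+1}=\tilde x^j+\tilde a_j\tilde p^j,\qquad \tilde a_j=b^{\mathrm T}\tilde p^j/(\tilde p^j)^{\mathrm T}\tilde q^j,$$

and return the last iterate $\tilde x^k$. With exact products, this recurrence generates (2). Its coefficients $a_j=\tau_{jd}\alpha_j$, taken as zero after termination, are bounded by (22). As in (24), we get $\tilde a_j-a_j=O(\eta/R^2)$, the numerator now being only $O(\eta)$. Each step adds an error $O(\eta/R)=O(\sqrt\eta)$, so $\tilde x^k-x^k=O(\sqrt\eta)$.

If $k=i$, we are done. If $k<i$, then $\|r^k\|=O(\sqrt\eta)$ by (23). Applying (21) to the exact run gives $\|e^k\|_A\le\|z^k-\hat x\|_A=O(\sqrt\eta)$, and the claim follows again.

(iii) We use the polynomial from [6, Equation (16)]. Let $T$ be the Chebyshev polynomial of degree $\ell=\lceil\sqrt\kappa\rceil$ for $[1/\kappa,1]$, normalized by $T(0)=1$. Write

$$T(\lambda)(2-T(\lambda))=1-\lambda\psi(\lambda),\qquad \psi(\lambda)=(1-T(\lambda))^2/\lambda.$$

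Then $\psi$ is a polynomial of degree $2\ell-1$ with $\psi(0)=0$. On $[1/\kappa,1]$,

$$|T(2-T)|\le3|T|\le6\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\ell}\le6\exp(-2)<\frac2{\sqrt5}.$$

Take $\tilde z$ from (i) and put $x=\tilde z+\psi(A)(b-A\tilde z)$. Then $x-\hat x=(I-A\psi(A))(\tilde z-\hat x)$. The energy error is multiplied by at most $2/\sqrt5$, and $Px=P\tilde z$. Evaluating $x$ by Horner's rule takes $2\ell$ products, whose errors change the result by $O(\eta)$. ■

## 6. Example with three eigenvalues

Theorem 3.1 needs a large $\kappa$ to defeat all algorithms. For cgSLS itself, the loss of digits occurs even when the regular condition number is $2$. Omitting the normalization, let

$$A=\operatorname{diag}(0,1,2),\qquad b=(1,1,\delta),\qquad \hat x=(0,1,\delta/2),\qquad \delta=\sqrt\eta\to0.$$

Suppose that $A$ is stored as $\tilde A=\operatorname{diag}(\eta,1,2)$ and that all operations are exact. Neither reorthogonalization nor an equivalent form of the recurrences can then change the iterates.

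Both $\tilde x^1$ and $\tilde y^1$ equal $(1+O(\eta))\tilde Ab$. The space $\mathcal K^2(\tilde A,\tilde Ab)$ has the basis

$$(2I-\tilde A)\tilde Ab=(2\eta-\eta^2,\,1,\,0),\qquad \frac{(\tilde A-I)\tilde Ab}{2\delta}=\Big(\frac{\delta^3-\delta}{2},\,0,\,1\Big).$$

Its Gram matrix in the $\tilde A$-scalar product is $\operatorname{diag}(1,2)+O(\eta^2)$. Solving the projected systems with the right-hand sides $b$, $\tilde Ab$, and $\tilde y^2$ gives, up to $O(\eta)$,

$$\tilde x^2=(0,1,\delta/4),\qquad \tilde y^2=(0,1,\delta),\qquad \tilde z^2=(0,1,\delta/2).$$

The final iterate is $\tilde x^3=\tilde A^{-1}b=(1/\eta,1,\delta/2)$. Hence

$$\min_j\|\tilde x^j-\hat x\|=\tfrac14\sqrt\eta+O(\eta),\qquad\text{whereas}\qquad \|\tilde z^2-\hat x\|=O(\eta).$$

The stopping test of [6] monitors $\|\tilde A\tilde x^j-\tilde y^j\|+\|\tilde r^j\|$. This quantity is at least $\delta/2+O(\eta)$ for $j\le2$. For small $\eta$ and any tolerance below $\sqrt\eta/3$, cgSLS therefore returns $\tilde x^3$, whose Euclidean error is $1/\eta$.

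## 7. Comments and conclusions

We have determined how much of the optimality of cgSLS can survive worst-case errors in the products. When the number of products is at most a small multiple of $\sqrt\kappa$ and the output must stay near $\operatorname{Im}A$, the best possible additive error changes from order $\sqrt\eta$ to $O(\eta)$ exactly at the factor $\sqrt5/2$. The upper bound at this threshold is achieved by short recurrences with one product per step.

The results are asymptotic as $\eta\to0$, and the constant $K$ of Theorem 5.3 may grow rapidly with $i$ and $\kappa$. The constants of Proposition 5.2 do not depend on the number of steps, but we have not optimized their dependence on $\kappa$. The lower bound does not concern random errors in the products, and the upper bounds do not include rounding errors in scalar products or vector updates.
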